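# How Private Can a Fair Election Be? The Exact Privacy of Monotone Voting Mechanisms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Announcing the winner of an election reveals something about every ballot. Liu, Lu, Xia and Zikas measure this leakage by the exact parameter $\delta$ of distributional differential privacy. Their main theorem gives $\delta=\Theta(1/\sqrt n)$ for $n$ uniformly random votes, provided that the rule is a monotone generalized scoring rule satisfying canceling-out and local stability. Its constants are unspecified.

We show that fairness axioms alone force this rate. For every $n$ and every anonymous, neutral and monotone mechanism, deterministic or randomized, $\sqrt n\,\delta$ equals the mechanism's average distance $D$ from the uniform lottery, up to logarithmic factors in $D$ and constants depending only on the number $m$ of candidates. The underlying inequality needs neither neutrality nor uniform votes, and it implies the earlier $\Theta(1/\sqrt n)$ theorem.

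We then study the constants. The best constant in our lower bound is $(m!)^{-1/2+o(1)}$. We identify the least private anonymous and neutral mechanism, compute the limit of $\sqrt n\,\delta$ for every positional scoring rule, and give a deterministic monotone rule for which this limit is exponentially small in $m$. For monotone Condorcet-consistent mechanisms, the smallest possible value is $(1+o(1))\sqrt{24\pi}\,(\ln m)/m$.

## 1 Introduction

A secret ballot does not keep a vote entirely secret. However the votes are counted, the name of the winner is published, and that name is correlated with each vote. Suppose that a community may design its voting rule freely. It insists only that voters are treated alike, that candidates are treated alike, and that ranking a candidate higher never hurts that candidate. How weak can the correlation be made? Does randomization help? What does it cost to elect a Condorcet winner whenever there is one?

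Liu, Lu, Xia and Zikas [1, 2] built a framework for such questions on distributional differential privacy (DDP) [3]. They compare rules by the smallest $\delta$ for which $(0,\delta)$-DDP holds. Their main theorem [1, Theorem 8] concerns generalized scoring rules (GSRs) [4] that satisfy monotonicity, canceling-out and local stability. For these rules $\delta=\Theta(1/\sqrt n)$ under uniform votes, and $\delta$ is exponentially small when the vote distribution avoids the hyperplanes defining the rule.

This leaves two issues. First, the lower bound is proved from those hyperplanes. A designer could hope to escape it by using curved decision boundaries, by changing the rule with $n$, or by adding noise. Second, all the covered rules receive the same estimate, so the theorem cannot compare them. The comparison in [1] relies on curve fitting for three candidates.

### 1.1 Contributions

We replace the geometric assumptions by axioms. Let $D$ be the expected total variation distance between the lottery a mechanism uses at a random profile and the uniform lottery. A deterministic rule has $D=1-1/m$.

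**Theorem 1 (Informal, see Theorem 4).** *Under uniform votes, every anonymous, neutral and monotone mechanism has $\delta\approx D/\sqrt n$. In particular, such mechanisms achieve $\delta=o(1/\sqrt n)$ if and only if they approach the lottery that ignores the votes.*

The proof has two steps. Anonymity and monotonicity turn any dependence of a candidate's victory on that candidate's own positions into leakage (Theorem 3). This step recovers the $\Theta(1/\sqrt n)$ bound of [1] and extends it to non-uniform elections with two equally strong front-runners. However, a monotone rule need not have any such dependence, since each candidate's fate may be decided by the order of the others. The second step shows that neutrality excludes this, by embedding the election in one with $2m-1$ candidates.

We next compare mechanisms through $\kappa=\liminf_{n\to\infty}\sqrt n\,\delta$.

**Theorem 2 (Informal, see Theorems 5–8).** *Under uniform votes, as $m\to\infty$:*

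1. *The best constant in the lower bound of Theorem 1 is $(m!)^{-1/2+o(1)}$.*
2. *Approving the upper half of each ballot is the least private anonymous and neutral mechanism, with $\kappa\sim\sqrt{2\ln m}$. Plurality and veto are the most private scoring rules, with $\kappa\sim\sqrt{2(\ln m)/m}$.*
3. *Some deterministic rule covered by [1], neutral apart from ties, has $\kappa=O(m^22^{-m/2})$.*
4. *The optimum over monotone Condorcet-consistent mechanisms is $\kappa\sim\sqrt{24\pi}\,(\ln m)/m$.*

We do not strengthen the exponential part of [1, Theorem 8]. Our lower bounds do not cover non-monotone rules such as STV.

### 1.2 Organization

Section 2 fixes notation. Section 3 proves the general lower bound, and Section 4 proves the main theorem. Section 5 treats the dependence on $m$, and Section 6 collects concrete values. Appendix A discusses related work. Appendices B and C contain the deferred proofs.

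## 2 Preliminaries and Notation

Let $C$ be a set of $m\ge2$ candidates and $L$ the set of their rankings, with position 1 at the top. A *mechanism* $F$ maps each profile $P\in L^n$ to a probability vector $(F_a(P))_{a\in C}$. A winner is drawn from this vector, and nothing else is published.

The mechanism is *anonymous* if it is invariant under permuting votes, and *neutral* if it commutes with renaming candidates. It is *monotone* if raising $a$ in one vote, with the order of the other candidates fixed, never decreases $F_a$. It is *Condorcet-consistent* if it elects any candidate who beats every other by a strict majority.

The votes $X=(X_1,\dots,X_n)$ are i.i.d., and every ranking has probability at least $p_{\min}>0$. The uniform case is called *impartial culture* (IC). We abbreviate $F_a(X)$ to $F_a$, and write $\varphi$ and $\Phi$ for the standard normal density and distribution function.

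**Definition 1 (Exact privacy [1, Equation (1)]).**
$$\delta(F)=\max_{i\le n;\ V,W\in L;\ S\subseteq C}\ \sum_{a\in S}\big(\mathbb E[F_a\mid X_i=V]-\mathbb E[F_a\mid X_i=W]\big).$$

The simulator-based definition of DDP changes this value by at most a factor of two [1, Lemma 1].

We use two elementary facts. First, let $N_V$ count the votes equal to $V$. For an anonymous real function $g$, we have $\mathbb E[g\mid X_1=V]=\mathbb E[gN_V]/\mathbb EN_V$. Cauchy–Schwarz therefore gives
$$\big|\mathbb E[g\mid X_1=V]-\mathbb E[g\mid X_1=W]\big|\le\sqrt{2\,\mathbb E[g^2]/(np_{\min})}.\tag{1}$$
So every anonymous mechanism has $\delta=O(1/\sqrt n)$. Also, if two anonymous mechanisms coincide with probability tending to one, their values of $\sqrt n\,\delta$ differ by $o(1)$.

Second, let $\bar F$ be the average of $F$ over all renamings of voters and candidates. Then $\bar F$ is anonymous and neutral, and it inherits monotonicity and Condorcet consistency. Since $\delta$ is convex,
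$$\delta(\bar F)\le\delta(F)\quad\text{under IC}.\tag{2}$$

Finally, we recall the hypotheses of [1] in the form used there (Definitions 5 and 6, and Lemma 7). A *GSR* $r$ chooses the winner from the signs of finitely many linear forms in the histogram $(N_V)\in\mathbb R^L$. Under *canceling-out*, these forms are taken to vanish on the all-ones vector $\mathbf 1$. *Local stability* provides a candidate $a$, a ranking $V$ obtained from a ranking $W$ by raising $a$, and a nonempty open set $O\subseteq\mathbb R^L$, such that $r(x)\ne a$ and $r(Tx)=a$ for all $x\in O$. Here $T$ turns all $W$ votes into $V$ votes.

## 3 Leakage of Monotone Mechanisms

In this section we bound $\delta$ from below, without neutrality and for an arbitrary vote distribution of full support.

**Definition 2 (Self-dependence).** Let $X^{-a}$ be the profile with $a$ deleted from every vote. Put
$$f_a=\mathbb E[F_a\mid X^{-a}],\qquad\eta_a=\mathbb E|F_a-f_a|.$$

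Let $1/K$ be the smallest probability with which a vote induces a given ranking of $C\setminus\{a\}$. Under IC, $K=(m-1)!$.

**Theorem 3 (Self-dependence forces leakage).** *Let $F$ be anonymous and monotone, with $\eta_a>0$. Put $\lambda=\ln(2K/\eta_a)$. For every $n$,*
$$\delta(F)\ge\frac{\eta_a}{\sqrt{8Kn\lambda}}.$$
*If $n\ge8K\lambda$, the factor $\lambda$ may be omitted.*

*Proof.* Condition on $X^{-a}$ until further notice. Group the voters into *blocks* according to their rankings of $C\setminus\{a\}$, and let $n_i$ be the size of the block of voter $i$. Let $Y_i$ be the position of $a$ in vote $i$. The $Y_i$ are independent, and identically distributed within each block.

Both $F_a$ and $g=\operatorname{sign}(F_a-f_a)$ are symmetric within blocks. The number
$$I_i=\mathbb E[F_a\mid Y_i=1]-\mathbb E[F_a\mid Y_i=m]$$
is therefore constant on each block. It is nonnegative by monotonicity.

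Let $\Delta_i=\mathbb E[F_a\mid Y_{\le i}]-\mathbb E[F_a\mid Y_{<i}]$. Then $\mathbb E|F_a-f_a|=\sum_i\mathbb E[g\Delta_i]$.

Fix $Y_{<i}$. Then $\Delta_i=u(Y_i)$, where $u$ is nonincreasing and $u(Y_i)$ has mean zero. With $R_i=u(1)-u(m)$, its variance is at most $R_i^2/4$. Let $J_i$ be the set of voters $j\ge i$ in the block of $i$. By the symmetry of $g$ and Cauchy–Schwarz,
$$\mathbb E[g\Delta_i\mid Y_{<i}]=\frac1{|J_i|}\,\mathbb E\Big[g\sum_{j\in J_i}u(Y_j)\ \Big|\ Y_{<i}\Big]\le\frac{R_i}{2\sqrt{|J_i|}}.$$
Independence gives $\mathbb ER_i=I_i$. In a block of size $t$, the numbers $|J_i|$ run through $1,\dots,t$, and $\sum_{j\le t}1/(2\sqrt j)\le\sqrt t$. Hence
$$\mathbb E\big[\,|F_a-f_a|\ \big|\ X^{-a}\big]\le\sum_{i=1}^n\frac{I_i}{\sqrt{n_i}}.\tag{3}$$

Now average over $X^{-a}$. Each $\mathbb EI_i$ is an average of differences $\mathbb E[F_a\mid X_i=V]-\mathbb E[F_a\mid X_i=W]$, so $\mathbb EI_i\le\delta$. Thus (3) gives $\eta_a\le n\delta$, which proves the theorem when $n<8K\lambda$.

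Suppose that $n\ge8K\lambda$. There are at most $K$ blocks. By the Chernoff bound, they all have size at least $n/(2K)$, except with probability at most $Ke^{-n/(8K)}\le\eta_a/2$. Use $|F_a-f_a|\le1$ on the exceptional event and (3) elsewhere. This gives
$$\eta_a\le\sqrt{2K/n}\cdot n\delta+\eta_a/2,$$
so $\delta\ge\eta_a/\sqrt{8Kn}$. Finally, $\eta_a\le1/2$ implies $\lambda>1$, so the first bound holds here too. □

The $\Theta(1/\sqrt n)$ statement of [1, Theorem 8] is a special case.

**Corollary 1.** *Under IC, a GSR with canceling-out and local stability has $\liminf_n\eta_a>0$ for some $a$. If it is also monotone, then $\delta=\Theta(1/\sqrt n)$.*

Theorem 3 also applies far from IC. In a *random utility model*, each voter sorts the candidates by independent utilities, drawn from one atomless law per candidate. The Plackett–Luce model is an example.

**Corollary 2 (Two front-runners).** *Fix a random utility model of full support in which $a$ and $b$ have the same utility law. If $F$ commutes with exchanging $a$ and $b$, then*
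$$2\eta_a\ge(\mathbb EF_a)^2-\mathbb E[F_aF_b].$$
*Suppose also that $F$ is anonymous and monotone, elects $a$ with probability $\Omega(1)$, and randomizes with probability $o(1)$. Then $\delta=\Theta(1/\sqrt n)$.*

Both corollaries are proved in Appendix B.

## 4 Comparing Voting Mechanisms: A Fixed Number of Candidates

From now on the votes follow IC. We characterize exact privacy in terms of the *decisiveness*
$$D(F)=\frac12\sum_{a\in C}\mathbb E\Big|F_a-\frac1m\Big|.$$

We first express $\delta$ as an expected score. Let $k=\lfloor m/2\rfloor$. Let $h\in\mathbb R^m$ have its first $k$ entries equal to $1$, its last $k$ entries equal to $-1$, and a middle entry $0$ if $m$ is odd. For $s\in\mathbb R^m$, let $S^s_a$ be the total score of $a$ when position $j$ earns $s_j$ points.

**Lemma 1 (Score formula).** *If $F$ is anonymous and neutral, then*
$$\delta(F)=\max_s\ \frac1n\,\mathbb E\sum_aF_aS_a^s,$$
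*where $s$ ranges over the rearrangements of $h$. If $F$ is also monotone, then $s=h$ attains the maximum.*

*Proof.* By neutrality, given $X_1=V$, the winner is the $j$th candidate of $V$ with a probability $w_j$ that does not depend on $V$. A set of $t$ candidates can occupy any $t$ positions in $V$ and any $t$ positions in $W$. So $\delta$ is the maximum over $t$ of the sum of the $t$ largest $w_j$ minus the sum of the $t$ smallest.

This maximum is attained at $t=k$ and equals $\max_s\sum_js_jw_j$. By anonymity, $n\sum_js_jw_j$ is the expected total score of the winner. Monotonicity gives $w_1\ge\dots\ge w_m$. □

The next lemma says that a neutral mechanism cannot be decisive without self-dependence. Its proof is an explicit inversion of a set-inclusion matrix. The invertibility of such matrices goes back to Gottlieb [5].

**Lemma 2 (Neutrality forces self-dependence).** *If $F$ is neutral, then $D(F)\le m2^{m-1}\eta_a$.*

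*Proof.* By neutrality, $\eta=\eta_a$ does not depend on $a$. Draw $n$ uniform votes over a disjoint union $Q\cup Q'$, where $|Q|=m-1$ and $|Q'|=m$. Their restriction to any subset is again uniform.

For an $(m-1)$-subset $S$, identify $S$ with $C\setminus\{a\}$, and let $\psi(S)$ be the value of $f_a-1/m$ on the restricted profile. By neutrality, neither the choice of $a$ nor the identification matters.

For an $m$-subset $S$, put $\Psi(S)=\sum_{c\in S}\psi(S\setminus\{c\})$. This has the law of $\sum_a(f_a-1/m)=\sum_a(f_a-F_a)$. Hence $\mathbb E|\Psi(S)|\le m\eta$.

For $0\le j\le m-1$, let $\alpha_j$ be the average of $\psi$ over the $(m-1)$-subsets with exactly $j$ elements in $Q$. Let $\beta_j$ be the average of $\Psi$ over the $m$-subsets with exactly $j$ elements in $Q$. Distinguishing whether the deleted element lies in $Q$ gives
$$\beta_j=j\alpha_{j-1}+(m-j)\alpha_j,$$
where the first term is absent for $j=0$.

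Put $\gamma_j=\binom{m-1}j\alpha_j$ and $\gamma_{-1}=0$. The identity becomes $\binom mj\beta_j=m(\gamma_{j-1}+\gamma_j)$. An alternating sum telescopes:
$$m\,\psi(Q)=m\gamma_{m-1}=\sum_{j=0}^{m-1}(-1)^{m-1-j}\binom mj\beta_j.$$
Since $\mathbb E|\beta_j|\le m\eta$, we obtain $\mathbb E|f_a-1/m|\le(2^m-1)\eta$. Therefore $\mathbb E|F_a-1/m|\le2^m\eta$. Summing over $a$ and halving proves the lemma. □

We can now prove the main theorem.

**Theorem 4 (Exact DDP of anonymous, neutral, monotone mechanisms).** *Let $m\ge2$ and $n\ge1$. Let $F$ be anonymous, neutral and monotone, with $D=D(F)>0$. Put $\Lambda=\ln(2^mm!/D)$. Then*
$$\frac{D}{2^m\sqrt{2m\cdot m!\cdot n\Lambda}}\ \le\ \delta(F)\ \le\ D\sqrt{\frac{8\ln(m/D)}n}.$$
*If $n\ge8(m-1)!\,\Lambda$, the factor $\Lambda$ may be omitted. Consequently, along any sequence of such mechanisms with $m$ fixed, $\sqrt n\,\delta\to0$ if and only if $D\to0$.*

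*Proof.* Lemma 2 gives $\eta_a\ge D/(m2^{m-1})$. Apply Theorem 3 with $K=(m-1)!$, noting that $\lambda\le\Lambda$. This proves both lower bounds.

For the upper bound, fix a rearrangement $s$ of $h$ and write $S_a=S_a^s$. Put $d=\frac12\sum_a|F_a-1/m|$, so that $0\le d\le1$ and $\mathbb Ed=D$. Since $\sum_aS_a=0$,
$$\sum_aF_aS_a=\sum_a\Big(F_a-\frac1m\Big)S_a\le d\,\Big(\max_aS_a+\max_a(-S_a)\Big).$$
For $t>0$, Jensen's inequality for the density $d/D$ and Hoeffding's lemma give
$$\exp\Big(\frac tD\,\mathbb E\big[d\max_aS_a\big]\Big)\le\frac1D\sum_a\mathbb Ee^{tS_a}\le\frac mD\,e^{nt^2/2}.$$
Optimizing $t$ yields $\mathbb E[d\max_aS_a]\le D\sqrt{2n\ln(m/D)}$. The same holds for $-S_a$, and Lemma 1 gives the upper bound. The last assertion follows from the two bounds and the fact that $D=0$ implies $\delta=0$. □

Tie-breaking may violate neutrality without affecting the rate.

**Corollary 3.** *Let $R$ be a neutral set-valued rule with $\Pr(R(X)\ne C)\ge\gamma>0$. Every anonymous monotone mechanism that always elects a member of $R(X)$ has $\delta=\Theta(1/\sqrt n)$, with constants depending only on $m$ and $\gamma$.*

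*Proof.* The mechanism $\bar F$ also elects from $R(X)$, so $D(\bar F)\ge\gamma/m$. Theorem 4 and (2) give the lower bound, and (1) gives the upper bound. □

For example, this covers Bucklin's rule, with the largest count winning in the decisive round. That rule is listed in [1, Corollary 1], but it violates canceling-out. Two votes $a\succ b\succ c$ and one vote $b\succ c\succ a$ elect $a$, whereas $b$ wins once all six rankings are added.

**Remark 1 (Each axiom is needed).**

- *Monotonicity.* For $m=2$ and odd $n\ge3$, elect the candidate with an odd number of votes. This rule is anonymous and neutral, and has $\delta=0$.
- *Neutrality.* For $m\ge4$ and $n\ge2$, choose between $a$ and $b$ by the parity of the number of votes with $c\succ d$. This rule is anonymous, monotone and nonconstant, and has $\delta=0$.
- *Anonymity.* An example appears at the end of Appendix C.1.

**Remark 2 (The dependence on $D$).** Let $m=2$ and $n\to\infty$. Mixing majority with a fair coin gives $\sqrt n\,\delta=\Theta(D)$. Using majority only when the margin exceeds $t\sqrt n$, and a coin otherwise, gives $D\to1-\Phi(t)$ and $\sqrt n\,\delta\to2\varphi(t)$ by Lemma 1. So both orders $D$ and $D\sqrt{\ln(1/D)}$ occur.

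## 5 Comparing Voting Mechanisms: Many Candidates

Since the rate in $n$ is forced, mechanisms must be compared by their constants. For a mechanism defined for every $n$, put
$$\kappa(F)=\liminf_{n\to\infty}\sqrt n\,\delta(F).$$
Limits in $m$ are taken after this limit in $n$.

The rules below break ties uniformly. Their ties have vanishing probability, so by (1) a fixed priority order gives a deterministic rule with the same $\kappa$.

We first show that the factorial in Theorem 4 is necessary.

**Theorem 5 (Optimal lower constant).** *Let $c_m$ be the infimum of $\liminf_n\sqrt n\,\delta/D$ over anonymous, neutral, monotone mechanisms with $\liminf_nD>0$. Then $c_m=(m!)^{-1/2+o(1)}$.*

The proof is in Appendix C.1.

At the other extreme, the optimizer is known exactly. Call the scoring rule with vector $h$ *half-approval*. Let $\mu_m\sim\sqrt{2\ln m}$ be the expected maximum of $m$ independent standard normals.

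**Theorem 6 (Scoring rules).** *For all $m$ and $n$, half-approval has the largest $\delta$ among anonymous neutral mechanisms. A scoring rule with a nonzero, nonincreasing vector $s$, shifted to have sum zero, satisfies*
$$\lim_{n\to\infty}\sqrt n\,\delta=\frac{\mu_m}{\sqrt{m-1}}\cdot\frac{\langle h,s\rangle}{\|s\|_2}\ \ge\ \frac{\mu_m\sqrt m}{m-1}.$$
*Equality holds for plurality and veto.*

*Proof.* Every rearrangement of $h$ gives the same joint law of total scores. So Lemma 1 gives $\delta\le\frac1n\mathbb E\max_aS_a^h$, and half-approval attains this value.

For vectors $s,t$ of sum zero,
$$\operatorname{Cov}(S_a^s,S_b^t)=\frac{n\langle s,t\rangle}{m-1}\Big(\mathbf 1_{a=b}-\frac1m\Big).$$
Write $h=\frac{\langle h,s\rangle}{\|s\|_2^2}s+t$ with $t\perp s$. Divide the scores by $\sqrt n$ and apply the central limit theorem. The limiting $t$-scores are centered and independent of the $s$-scores, so their expectation at the winner is zero.

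The limiting $s$-scores have the law of $\frac{\|s\|_2}{\sqrt{m-1}}(G_a-\bar G)$, where the $G_a$ are independent standard normals and $\bar G$ is their average. Their expected maximum is $\|s\|_2\mu_m/\sqrt{m-1}$. Expectations converge because second moments are bounded. Lemma 1 now gives the formula.

If $c$ is a median of the entries of $s$, then $\langle h,s\rangle=\sum_j|s_j-c|$. Also $s=\sum_j(s_j-c)(e_j-\mathbf 1/m)$, where the $e_j$ are the unit vectors. The triangle inequality gives $\|s\|_2\le\sqrt{(m-1)/m}\,\langle h,s\rangle$. Equality holds when only one entry differs from $c$, as for plurality and veto. □

Half-approval has $D\to1-1/m$. Hence the upper constant in Theorem 4 is optimal within a factor $2+o(1)$.

Outside the scoring rules, much better privacy is possible without noise. The following rule is a variant of Woodall's Descending Solid Coalitions [6] that uses only sets of size $k$.

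**Definition 3 (Half-coalition rule).** Let $B=\binom mk$. For a $k$-set $A\subseteq C$, let $N_A$ count the votes whose top $k$ candidates form $A$. Elect a candidate $a$ that maximizes $\sum_{A\ni a}(B+1)^{N_A}$.

When the counts are distinct, two candidates are compared by the most popular set that contains exactly one of them.

**Theorem 7 (An exponentially private rule).** *The half-coalition rule is anonymous, neutral and monotone, and has $\kappa=O(m^22^{-m/2})$. With priority tie-breaking, it satisfies all the hypotheses of [1, Theorem 8].*

Following Black's construction for Borda [7], define the *hybrid rule* to elect the Condorcet winner if there is one, and the half-coalition winner otherwise.

**Theorem 8 (The most private Condorcet method).** *The infimum of $\kappa$ over all monotone Condorcet-consistent mechanisms, whether or not they are anonymous or neutral, is*
$$(1+o(1))\,\sqrt{24\pi}\ \frac{\ln m}m.$$
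*The hybrid rule attains this asymptotic value.*

Theorems 7 and 8 are proved in Appendices C.2 and C.3.

## 6 Concrete Values of the Privacy Parameter

Table 1 orders the rules from least to most private for large $m$.

| Rule | $\kappa$ as $m\to\infty$ | Extremal property |
|---|---|---|
| Half-approval | $\sim\sqrt{2\ln m}$ | least private anonymous neutral mechanism |
| Borda | $\sim\sqrt{(3/2)\ln m}$ | |
| Plurality, veto | $\sim\sqrt{2(\ln m)/m}$ | most private scoring rules |
| Hybrid | $\sim\sqrt{24\pi}\,(\ln m)/m$ | asymptotically most private monotone Condorcet method |
| Half-coalition | $O(m^22^{-m/2})$ | |

**Table 1.** Limits of $\sqrt n\,\delta$ under IC.

For three candidates, $\mu_3=3/(2\sqrt\pi)$. Theorem 6 gives $\kappa^{-2}=4\pi/9\approx1.396$ for Borda, and $\kappa^{-2}=16\pi/27\approx1.862$ for both plurality and 2-approval. The fitted values in [1, Table 1] are $1.347$, $1.717$ and $1.786$. Thus the reported advantage of plurality over Borda persists in the limit, while that of 2-approval over plurality disappears at leading order.

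One gap remains. The mechanism behind Theorem 5 is randomized. For anonymous, neutral, monotone rules that randomize only on ties of vanishing probability, our results place the smallest $\kappa$ between $(m!)^{-1/2-o(1)}$ and $O(m^22^{-m/2})$. We do not determine its order.

## A Related Literature

**Privacy and pivotal voters.** The closest work is [1] and its conference version [2], whose dichotomy concerns a subclass of GSRs. Xia [8, 9] later obtained tight rates for ties and coalitional influence by polyhedral methods. Mossel, Procaccia and Rácz [10] studied coalitions under GSRs through the Gaussian limit of the histogram, which we also use. The probability that a voter is pivotal bounds $\delta$ from above but not from below, as the parity rules of Remark 1 show. Worst-case differential privacy for voting has been studied against axioms [11] and against margins of victory [12]. That model requires noise.

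**Influences.** Martingale decompositions, the level-one inequality behind the upper bound of Theorem 4, and the two-candidate case of Theorem 6 are standard in the analysis of Boolean functions [13]. The duel in Appendix C.1 adapts the tribes idea of Ben-Or and Linial [14]. For ballots that name a single candidate, Lu [15] shows that the cells of nondegenerate Gaussian limits of monotone rules have nonzero first moments. Ranked ballots raise the additional possibility that a candidate's victory depends only on the order of the others, which Lemma 2 addresses.

**Social choice.** The condition $\eta_a=0$ is analogous to impartiality in peer selection [16]. The Gaussian integral in Appendix C.3 is of the kind used to estimate the probability of a Condorcet winner; see May [17].

## B Leakage of Monotone Mechanisms (Cont'd)

*Proof of Corollary 1.* Take $a$, $T$ and $O$ from local stability. The linear map $T$ is onto the hyperplane $\{x_W=0\}$, which does not contain $\mathbf 1$. So $O'=T(O)+\mathbb R\mathbf 1$ is open. We have $r=a$ on $O'$, and $r\ne a$ on $O+\mathbb R\mathbf 1$.

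Obtain $X'$ from $X$ by redrawing the position of $a$ in every vote. Since $r$ is deterministic,
$$\eta_a=2\,\mathbb E[f_a(1-f_a)]=2\Pr\big(r(X)\ne a,\ r(X')=a\big).$$
Center both histograms and divide them by $\sqrt n$. This does not change the winners. The pair converges to a Gaussian vector whose support is the span of the vectors $(e_U-\mathbf 1/m!,\ e_{U'}-\mathbf 1/m!)$, where $U$ and $U'$ agree after deleting $a$.

For $x\in O$ and $t=\sum_Ux_U/m!$, this span contains $(x-t\mathbf 1,\ Tx-t\mathbf 1)$. So the open set $(O+\mathbb R\mathbf 1)\times O'$ has positive Gaussian measure, and $\liminf_n\eta_a>0$. Theorem 3 and (1) finish the proof. □

*Proof of Corollary 2.* Condition on all utilities of the candidates other than $a$ and $b$. Then $f_a$ is a function of the $n$ utilities of $b$. By symmetry, $f_b$ is the same function of the utilities of $a$. They are therefore conditionally i.i.d., and Jensen's inequality gives $\mathbb E[f_af_b]\ge(\mathbb EF_a)^2$.

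Also $\mathbb E|f_af_b-F_aF_b|\le\eta_a+\eta_b=2\eta_a$, which proves the inequality. Under the further hypotheses, $\mathbb E[F_aF_b]=o(1)$ and so $\eta_a=\Omega(1)$. Apply Theorem 3 and (1). □

## C Comparing Voting Mechanisms: Many Candidates (Cont'd)

### C.1 Proof of Theorem 5

Theorem 4 gives $c_m\ge2^{-m}(2m\cdot m!)^{-1/2}$. We construct a mechanism that matches this up to a factor $(m!)^{o(1)}$.

Fix a pair $\{a,b\}$. For each of the $J=(m-2)!$ rankings $\sigma$ of the other candidates, let $x_\sigma$ be the margin of $a$ over $b$ among the votes that induce $\sigma$. In the *duel* between $a$ and $b$, candidate $a$ wins if $\max_\sigma x_\sigma+\min_\sigma x_\sigma$ is positive, and $b$ wins if it is negative. Otherwise a fair coin decides. Let $g_{ab}$ be the probability that $a$ wins at a given profile.

Raising $a$ changes no vote's $\sigma$ and decreases no $x_\sigma$, so the duel is monotone. Let $F$ run the duel on a uniformly random pair:
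$$F_a=\binom m2^{-1}\sum_{b\ne a}g_{ab}.$$
This mechanism is anonymous, neutral and monotone.

**Leakage.** By symmetry, $\mathbb E[2g_{ab}-1\mid X_1]=\pm\gamma$, according to whether $X_1$ prefers $a$ to $b$. So the duel has
$$\delta=\gamma=\frac1n\,\mathbb E\Big[(2g_{ab}-1)\sum_\sigma x_\sigma\Big].$$
The variables $x_\sigma\sqrt{J/n}$ converge to independent standard normals $G_\sigma$. In the limit, $2g_{ab}-1$ is the sign of the entry of largest absolute value, and the remaining signs are independent fair coins. Hence
$$\sqrt n\,\gamma\to J^{-1/2}\,\mathbb E\max_\sigma|G_\sigma|\le\sqrt{2\ln(2J)/J}.\tag{4}$$
By convexity, $\delta(F)\le\gamma$.

**Decisiveness.** The duel has $\mathbb Eg_{ab}=1/2$, and its coin is used with vanishing probability. Corollary 2 gives it self-dependence at least $1/8-o(1)$. Thus $\mathbb E\operatorname{Var}(g_{ab}\mid X^{-a})\ge1/64-o(1)$.

Given $X^{-a}$, all the $g_{ab}$ are nonincreasing functions of the independent positions of $a$. Such functions have nonnegative covariances, by Harris's inequality. Therefore
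$$D(F)\ge\frac m2\operatorname{Var}F_a\ge\frac m2\binom m2^{-2}\mathbb E\operatorname{Var}(g_{ab}\mid X^{-a})\ge\frac{1-o(1)}{32m^3}.$$
Together with (4), this gives $c_m\le32m^3\sqrt{2\ln(2J)/J}=(m!)^{-1/2+o(1)}$. □

To complete Remark 1, take $m=2$ and run the duel with $J$ fixed, equally large groups of voters in place of the classes $\sigma$. This mechanism is neutral and monotone, has $D\to1/2$, and satisfies (4). Since $J$ is now arbitrary, Theorem 4 fails without anonymity.

### C.2 Proof of Theorem 7

**Axioms.** Anonymity and neutrality are clear. Raising $a$ either changes no $N_A$, or moves one vote from a set without $a$ to a set with $a$. In the second case, $a$ gains at least as much score as any other candidate. This proves monotonicity under either tie-breaking method.

Since the base $B+1$ exceeds the number of sets, score comparisons depend only on the weak order of the $N_A$. So the priority version is a GSR with canceling-out.

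For local stability, let $W$ have top set $A\not\ni a$, and obtain $V$ by raising $a$ to first place. Let $O$ be the nonempty open set of histograms in which every set containing $a$ has a count below $N_A$, above $N_A-N_W$, and above the counts of all remaining sets. On $O$ the winner lies in $A$. After applying $T$, the sets containing $a$ precede all others, so $a$ wins.

**Gaussian limit.** Let $(G_V)_{V\in L}$ be independent standard normals. Write $\operatorname{pos}_V(a)$ for the position of $a$ in $V$, and let $\epsilon_{ab}(V)=\pm1$ according to whether $V$ prefers $a$ to $b$. Put
$$z_a=\sum_V\frac{h_{\operatorname{pos}_V(a)}G_V}{\sqrt{m!}},\qquad x_{ab}=\sum_V\frac{\epsilon_{ab}(V)G_V}{\sqrt{m!}},\qquad G_A=\sqrt{\frac B{m!}}\sum_{V\text{ with top set }A}G_V.$$
The $G_A$ are independent standard normals. Each $x_{ab}$ is standard normal, $\mathbb Ez_a^2\le1$, and $\sum_az_a=0$.

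By the central limit theorem, the scores $S_a^h/\sqrt n$, the pairwise margins divided by $\sqrt n$, and the order of the $N_A$ converge jointly to $z_a$, $x_{ab}$ and the order of the $G_A$. Let $r$ be the winner for this order. Lemma 1 and bounded second moments give $\kappa=\mathbb Ez_r$.

The first part of the next lemma therefore proves Theorem 7. The second part is used for Theorem 8.

**Lemma 3.** *We have $\mathbb Ez_r=O(m^22^{-m/2})$. If $\mathcal N$ is the event that $(x_{ab})$ has no Condorcet winner, then $|\mathbb E[z_r\mathbf 1_{\mathcal N}]|\le2^{-\Omega(m)}$.*

*Proof.* Let $\mathbf A=(A_1,\dots,A_m)$ list the indices of the $m$ largest $G_A$ in order. It is a uniformly random sequence of distinct $k$-sets.

At least half of all $k$-sets contain exactly one member of a given pair of candidates. So $\mathbf A$ separates every pair, and hence determines $r$, except with probability at most $m^22^{-m}$. Let $\hat r$ be a function of $\mathbf A$ that equals $r$ outside this exceptional event. By Cauchy–Schwarz,
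$$\mathbb E|z_r-z_{\hat r}|\le2m^{3/2}2^{-m/2}.\tag{5}$$

Each $z_a$ and $x_{ab}$ can be written as $\sum_Ac_AG_A$ plus a residual, where the residuals are jointly independent of $(G_A)$. The coefficient $c_A$ is the covariance with $G_A$, so $|c_A|\le B^{-1/2}$.

Draw a copy $\mathbf A'$ of $\mathbf A$, independently of everything else. Choose a permutation $\tau$ of the $k$-sets, determined by $(\mathbf A,\mathbf A')$, that sends each $A_i$ to $A_i'$ and moves at most $2m$ sets. Set $G'_{\tau A}=G_A$ and keep the residuals. This defines $z'$, $x'$ and $\mathcal N'$.

Given $(\mathbf A,\mathbf A')$, the $G'_A$ have the law of independent normals conditioned to have top sequence $\mathbf A'$. Averaging over $\mathbf A'$ shows that $(z',x')$ has the law of $(z,x)$ and is independent of $\mathbf A$, and so of $\hat r$. By symmetry and $\sum_az_a=0$, we have $\mathbb E[z_a\mathbf 1_{\mathcal N}]=0$ for every $a$. Consequently
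$$\mathbb Ez'_{\hat r}=0,\qquad\mathbb E[z'_{\hat r}\mathbf 1_{\mathcal N'}]=0,\qquad\mathbb E(z'_{\hat r})^2\le1.\tag{6}$$

Every $z_a$ and $x_{ab}$ moves by at most $\Xi=4mB^{-1/2}\max_A|G_A|$. Since $B=\Theta(2^m/\sqrt m)$ and $\mathbb E\max_A|G_A|=O(\sqrt m)$, we have $\mathbb E\Xi=O(m^22^{-m/2})$. With (5) and (6), this proves the first claim.

The indicators of $\mathcal N$ and $\mathcal N'$ can differ only if $\Xi>2^{-m/4}$ or some $|x_{ab}|\le2^{-m/4}$. By Markov's inequality and a union bound, this has probability $O(m^22^{-m/4})$. Using (6) and Cauchy–Schwarz,
$$|\mathbb E[z_r\mathbf 1_{\mathcal N}]|\le\mathbb E|z_r-z_{\hat r}|+\mathbb E\Xi+\Pr(\mathcal N\triangle\mathcal N')^{1/2}\le2^{-\Omega(m)}.\qquad\square$$

### C.3 Proof of Theorem 8

**Step 1: the Condorcet threshold.** Fix a candidate $a$, and let $Y_i$ be its position in vote $i$. Put $v=\sqrt{2k/m}$ and $\xi_{i0}=h_{Y_i}/v$, so that $\xi_{i0}$ has mean zero and variance one. For distinct $b,c\ne a$,
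$$\mathbb E[\epsilon_{ab}(X_i)\epsilon_{ac}(X_i)]=\frac13,\qquad\beta:=\mathbb E[\xi_{i0}\,\epsilon_{ab}(X_i)]=\frac{2k(m-k)}{v\,m(m-1)}.$$
Let $\rho=\sqrt3\,\beta$. As $m\to\infty$, we have $v\to1$ and $\rho\to\sqrt3/2$. Take $m$ large enough that $\rho<1$.

For $b\ne a$, put $\xi_{ib}=\epsilon_{ab}(X_i)-\beta\xi_{i0}$, and let $\xi_i=(\xi_{i0},(\xi_{ib})_b)$. The vector $Z_n=n^{-1/2}\sum_i\xi_i$ converges to a nondegenerate Gaussian vector $(\zeta,y)$. Matching covariances, we may write
$$y_b=\sqrt{(1-\rho^2)/3}\;\zeta'-\sqrt{2/3}\;\omega_b,$$
where $\zeta$, $\zeta'$ and the $\omega_b$ are independent standard normals.

Let $M=\max_b\omega_b$. In the limit, $a$ is the Condorcet winner when $\beta\zeta+y_b>0$ for all $b$, that is, when
$$\zeta>\theta:=\frac{\sqrt2M-\sqrt{1-\rho^2}\,\zeta'}\rho.$$
The threshold $\theta=\max_b(-y_b)/\beta$ is a function of $y$ and is independent of $\zeta$.

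Put $\theta_0=\sqrt{2\ln m}$. We claim that
$$\mathbb E\varphi(\theta)\ \sim\ \mathbb E[\varphi(\theta)\mathbf 1_{\theta>\theta_0}]\ \sim\ \sqrt{24\pi}\,\frac{\ln m}{m^2}.\tag{7}$$

Given $M$, completing the square shows that $\varphi$ times the density of $\theta$ equals $\rho\,\varphi(\sqrt2M)$ times the normal density with mean $\rho\sqrt2M$ and variance $1-\rho^2$. In particular,
$$\mathbb E\varphi(\theta)=\rho\,\mathbb E\varphi(\sqrt2M)=\rho\sqrt{2\pi}\;\mathbb E[\varphi(M)^2].$$

The variable $U=1-\Phi(M)$ is the minimum of $m-1$ independent uniform variables on $[0,1]$. The normal tail estimate gives $\varphi(M)^2\sim2U^2\ln(1/U)$ as $U\to0$, and $\varphi(M)^2=O(U^2\ln(e/U))$ throughout. The density of $mU$ tends to $e^{-t}$ and is at most $e^{-t/2}$ for $m\ge4$. By dominated convergence,
$$\frac{m^2}{\ln m}\,\mathbb E[\varphi(M)^2]\to\int_0^\infty2t^2e^{-t}\,dt=4.$$
This gives the asserted value of $\mathbb E\varphi(\theta)$.

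For the truncated expectation, note that $\Pr(M<\sqrt{1.5\ln m})=\exp(-m^{1/4+o(1)})$. Outside this event, $\rho\sqrt2M\ge(1.5-o(1))\sqrt{\ln m}$. Since $1.5>\sqrt2$, the normal density above then has mass $1-o(1)$ beyond $\theta_0$, uniformly in $M$. This proves (7).

**Step 2: monotonicity in the limit.** Let $F$ be monotone and Condorcet-consistent. By (2), we may assume that it is anonymous and neutral.

Pass to a subsequence along which $\sqrt n\,\delta\to\kappa(F)$ and $(Z_n,F_a)$ converges in law, say to $(\zeta,y,H)$. Put $f(\zeta,y)=\mathbb E[H\mid\zeta,y]\in[0,1]$. Neutrality gives $\mathbb Ef=1/m$. By Condorcet consistency and the portmanteau theorem, the open set $\{\zeta>\theta,\ H<1\}$ has probability zero. So $f=1$ almost surely on $\{\zeta>\theta\}$. Lemma 1 and bounded second moments give
$$\kappa(F)=mv\,\mathbb E[\zeta f].\tag{8}$$

We show that $f$ is nondecreasing in $\zeta$, using the leave-one-out computation familiar from Stein's method. Let $\chi\ge0$ be smooth with compact support. Given the other votes and the order of the other candidates in vote $i$, both $F_a$ and $\xi_{i0}$ are nonincreasing in $Y_i$, and $\xi_{i0}$ has mean zero. Hence
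$$\mathbb E\big[F_a\,\xi_{i0}\,\chi(Z_n-\xi_i/\sqrt n)\big]\ge0.$$
Expand $\chi$ to first order, sum over $i$, and divide by $\sqrt n$. Writing $Z_{n0}$ for the first coordinate of $Z_n$, we get
$$\mathbb E\Big[F_a\Big(Z_{n0}\,\chi(Z_n)-\nabla\chi(Z_n)\cdot\frac1n\sum_i\xi_{i0}\xi_i\Big)\Big]\ge-O(n^{-1/2}).$$
The average $\frac1n\sum_i\xi_{i0}\xi_i$ tends to $(1,0,\dots,0)$ in $L^1$. So $\mathbb E[f\,(\zeta\chi-\partial_\zeta\chi)]\ge0$.

If $p$ is the density of $(\zeta,y)$, this reads $-\int f\,\partial_\zeta(\chi p)\ge0$. Every nonnegative test function has the form $\chi p$, so $\partial_\zeta f\ge0$ as a distribution. Thus $f$ has a version that is nondecreasing in $\zeta$ for almost every $y$.

**Step 3: the lower bound.** Fix such a $y$ and put $q(y)=\int f(z,y)\varphi(z)\,dz$. Integration by parts gives
$$\int zf(z,y)\varphi(z)\,dz=\int\varphi(z)\,d_zf(z,y)\ge0.$$
Monotonicity gives $f(0,y)\le2q(y)$. If $\theta>\theta_0$, the measure $d_zf$ therefore gives $[0,\theta]$ mass at least $1-2q(y)$. In that case the integral is at least $\varphi(\theta)-2\varphi(\theta_0)q(y)$. Averaging over $y$,
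$$\mathbb E[\zeta f]\ge\mathbb E[\varphi(\theta)\mathbf 1_{\theta>\theta_0}]-\frac{2\varphi(\theta_0)}m.$$
The last term is at most $m^{-2}$. By (7) and (8), $\kappa(F)\ge(1-o(1))\sqrt{24\pi}\,(\ln m)/m$, with an error term that does not depend on $F$.

**Step 4: the matching rule.** Raising $a$ cannot make another candidate the Condorcet winner, and cannot stop $a$ from being one. Since the half-coalition rule is monotone, so is the hybrid rule. It is also anonymous and neutral.

Pass to the Gaussian limit of Appendix C.2. The score $z_a$ is $v\zeta$, and $\mathbb E[\zeta\mathbf 1_{\zeta>\theta}]=\mathbb E\varphi(\theta)$. Lemma 1 therefore gives
$$\kappa=mv\,\mathbb E\varphi(\theta)+\mathbb E[z_r\mathbf 1_{\mathcal N}].$$
By (7) and Lemma 3, this equals $(1+o(1))\sqrt{24\pi}\,(\ln m)/m$. □
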